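# Cones whose subspace intersections are all linear images of symmetric cones

Claude

*Autonomous unpublished manuscript*

**Abstract**

Every subspace intersection of a second-order cone or a polyhedral cone is a linear image of a symmetric cone. It is shown that no other proper cone of dimension at least four has this property, however large the symmetric cones may be. Neither smoothness nor semialgebraicity is assumed, and it suffices to test hyperplanes arbitrarily close to supporting ones. These thin intersections cannot be left out. In each dimension at least four, a further cone is constructed whose intersection with every subspace through a fixed interior point is a linear image of a semidefinite cone. Duality then gives smooth non-ellipsoidal convex bodies, in each dimension at least three, all of whose linear images are spectrahedra.

*Keywords:* Subspace intersection; second-order cones; hyperbolicity cones; spectrahedra; ellipsoids.

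## 1. Introduction

Let $\mathcal C\subseteq\mathbb R^n$ be a closed convex cone, and consider the pair

$$\inf\{c^Tx : Ax=b,\ x\in\mathcal C\},\tag{P}$$

$$\sup\{b^Ty : c-A^Ty\in\mathcal C^*\}.\tag{D}$$

If the equations of (P) imply $z^Tx=0$, then $\mathcal C$ may be replaced by $\mathcal C\cap z^\perp$. Facial reduction makes this replacement for $z\in\mathcal C^*$, while the subspace reduction algorithm of Friberg [6] allows any $z$. The reduced cone must still be acceptable to a solver, and the condition proposed for (P) in [6, Definition 1] is

$$\mathcal C\cap z^\perp=H\hat{\mathcal K}.\tag{1}$$

Here $H$ is a matrix and $\hat{\mathcal K}$ is a cone of dimension at most $n$ from a tractable class, such as the symmetric cones. The condition is verified in [6] for a single second-order cone and every $z$, and other cones are left open.

This paper asks which cones, symmetric or not, satisfy (1) for every $z$ when $\hat{\mathcal K}$ may be a symmetric cone of any dimension. Among proper cones with $n\ge4$, only the polyhedral and the second-order cones do (Theorem 1). The conclusion already follows if (1) holds for $z$ in an arbitrarily small neighborhood of $\mathcal C^*\setminus\{0\}$, the set from which facial reduction draws its certificates. It also follows under the weaker requirement that the reduced cones have hyperbolic duals. In contrast, for every $n\ge4$ there are other cones, arbitrarily close to a second-order cone, for which all subspaces meeting a prescribed smaller cone give linear images of semidefinite cones (Theorem 2).

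The closest earlier results are those of Klee [12] and Busemann [4], which recognize polytopes and ellipsoids from their sections through one interior point. Theorem 1 reaches these two classes from a single, much weaker condition on sections, and Theorem 2 shows that one interior point is then no longer enough. Other characterizations of second-order cones appear in [1, 10], and the boundaries of generic projections of spectrahedra are described in [16]. The planar input below goes back to Kippenhahn [11] and is developed for dual hyperbolicity cones by Plaumann, Sinn and Weis [14].

## 2. Preliminaries

A cone is *proper* if it is closed, convex, pointed and has interior points. If a subspace $L$ meets $\operatorname{int}\mathcal C$, then $\mathcal C\cap L$ is regarded as a proper cone in $L$. Its dual in $L$ is the orthogonal projection of $\mathcal C^*$ [15, §16]. A subspace *touches* $\mathcal C$ if it meets $\mathcal C\setminus\{0\}$ but not $\operatorname{int}\mathcal C$. A *second-order cone* is a linearly isomorphic copy of $\mathcal Q^n=\{x:\|x_{2:n}\|\le x_1\}$. A *symmetric* cone is one that is self-dual and homogeneous.

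A real form $p$ is *hyperbolic* with respect to $e$ if $p(e)\ne0$ and $t\mapsto p(x-te)$ has only real roots for every real $x$. Its *hyperbolicity cone* is the closure of the component of $\{p\neq0\}$ containing $e$. This cone is convex, and $p$ is hyperbolic with respect to each of its interior points [7]. Its intersection with a subspace meeting its interior is again a hyperbolicity cone. A symmetric cone is the hyperbolicity cone of its Jordan determinant, whose degree is at most the dimension, and its faces are symmetric cones [5].

Two further results are used.

* **Sections** [12], [4, §16]. If all two-dimensional sections of a convex body through a fixed interior point are polygons, then the body is a polytope. If they are all ellipses, it is an ellipsoid.
* **Helton–Vinnikov theorem** [9, 13]. The hyperbolicity cone of a hyperbolic ternary form of degree $d$ is defined by a real symmetric linear matrix inequality of size $d$, which is strict on the interior of the cone.

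Algebraic curves and surfaces are complex projective and defined over $\mathbb R$. An *oval quadric* is a surface equivalent to the sphere under a real projective transformation. It contains no real line, and a plane is tangent to it at no more than one point. See [8] for biduality and the theorems of Bertini and Bézout, and [2] for semialgebraic sets.

## 3. Cohyperbolic cones

Only one consequence of (1) is needed.

**Definition 1.** *A proper cone is* cohyperbolic *if its dual is a hyperbolicity cone. A convex body is cohyperbolic if the cone over it is.*

**Proposition 1.** *Let $\hat{\mathcal K}$ be a symmetric cone of dimension $r$. A proper cone of the form $\mathcal D=\{y:H^Ty\in\hat{\mathcal K}\}$ is the hyperbolicity cone of a form of degree at most $r$. In particular, every proper cone $H\hat{\mathcal K}$ is cohyperbolic.*

*Proof.* Let $\mathcal F$ be the smallest face of $\hat{\mathcal K}$ containing $H^T\mathcal D$. Since $\mathcal D$ has interior points, the range of $H^T$ lies in $\operatorname{span}\mathcal F$. By minimality it meets the relative interior of $\mathcal F$. The determinant of $\mathcal F$ composed with $H^T$ is therefore the required form. Finally, $(H\hat{\mathcal K})^*=\{y:H^Ty\in\hat{\mathcal K}\}$. □

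Cohyperbolic bodies are semialgebraic, and in the plane their boundary curves are strongly restricted. The first statement below is a form of Kippenhahn's theorem [11, 14].

**Proposition 2.** *Let $S$ be a cohyperbolic planar convex body, and let $\Gamma$ be an irreducible curve of degree at least two containing an arc of $\partial S$.*

1. *Every real smooth point of $\Gamma$ lies in $S$.*
2. *If all these points lie on $\partial S$, then $\Gamma$ is a conic.*

*Proof.* Let $p$ be a hyperbolic form defining the dual of the cone over $S$. It vanishes on the supporting lines of $S$. The arc supplies infinitely many supporting lines tangent to $\Gamma$, so $p$ vanishes on the irreducible dual curve $\Gamma^*$.

Let $a\notin S$ be a real point. Some real line through $a$ misses $S$, and hence represents an interior point of the hyperbolicity cone. Thus $p$ has only real zeros on the pencil of lines through $a$. Consequently,

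$$\text{every line of }\Gamma^*\text{ through a real point outside }S\text{ is real.}\tag{2}$$

*Statement 1:* Suppose a real smooth point lies outside $S$. After moving it slightly along $\Gamma$, it is a finite point and not an inflection. In real affine coordinates centered there, $\Gamma$ is the graph of $g(s)=s^2+O(s^3)$. The tangent at $s$ passes through $(0,\varepsilon)$ when $g(s)-sg'(s)=\varepsilon$. For small $\varepsilon>0$ this has a solution $s=i\sqrt\varepsilon+O(\varepsilon)$. The slope of that tangent is not real, contradicting (2).

*Statement 2:* By biduality, a generic real $a\notin S$ lies on $\deg\Gamma^*$ distinct lines, each tangent to $\Gamma$ at exactly one smooth point. The lines are real by (2), so their points of tangency are real. Near these points the real locus of $\Gamma$ is an arc of $\partial S$, so the lines support $S$. Only two supporting lines pass through $a$. Hence $\Gamma^*$ is a conic, and so is $\Gamma$. □

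## 4. Thin sections of three-dimensional bodies

Throughout this section, $B\subseteq\mathbb R^3$ is a convex body and $\mathcal N$ is an open set of planes containing all supporting planes of $B$. A plane is *admissible* if it belongs to $\mathcal N$ and meets $\operatorname{int}B$. Admissible planes form an open set. The standing assumption is that

$$B\cap E\text{ is cohyperbolic for every admissible plane }E.\tag{3}$$

The first task is to find algebraic pieces of $\partial B$. This is done with a variant of the classical argument for separately algebraic functions [3].

**Proposition 3.** *Let $I,J$ be open intervals, and let $f:I\times J\to\mathbb R$ be continuous and semialgebraic in each variable separately. Every open subinterval of $I$ contains an open interval $I'$ such that $f$ is semialgebraic on $I'\times J$.*

*Proof.* Let $I_d$ be the set of $x\in I$ for which a nonzero polynomial of degree at most $d$ vanishes on the graph of $f(x,\cdot)$. These sets cover $I$. They are closed, as is seen by normalizing the coefficients. By Baire's theorem, the given subinterval contains an open interval $I^\circ\subseteq I_d$ for some $d$.

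Let $m(x,y)$ be the vector of monomials of degree at most $d$, evaluated at $(y,f(x,y))$. For $x\in I^\circ$, the vectors $m(x,y)$, $y\in J$, do not span the whole space. Let $r$ be the largest dimension of their span, attained at $x_0$ by $y_1,\dots,y_r$. Some $r\times r$ minor of $(m(x,y_1),\dots,m(x,y_r))$ is then nonzero on an interval $I'\subseteq I^\circ$ around $x_0$.

Border this minor by one more row and by the column $m(x,y)$. The resulting determinant vanishes. Expanding it gives $P(x,y,f(x,y))=0$, where $P(x,\cdot,\cdot)$ is a nonzero polynomial whose coefficients are semialgebraic in $x\in I'$. The graph of $f$ over $I'\times J$ thus lies in a semialgebraic set of dimension at most two, and hence in an algebraic surface.

By cylindrical decomposition, there are finitely many open cells, with dense union in $I'\times J$, over each of which this surface consists of finitely many disjoint continuous semialgebraic graphs. By continuity, $f$ follows one of these graphs on each cell. Taking closures proves the claim. □

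**Proposition 4.**

1. *Every line meeting $B$ but not $\operatorname{int}B$ lies in an admissible plane. In particular, so does every point of $\partial B$.*
2. *Let $E$ be an admissible plane through $q\in\partial B$. There are affine coordinates $(x,y,w)$ centered at $q$, with $E=\{y=cx\}$ and $c\ne0$, in which a neighborhood of $q$ in $\partial B$ is the graph of a convex function $f$ satisfying the assumptions of Proposition 3. The body lies above this graph.*

*Proof.* Among the planes containing the line, those meeting $\operatorname{int}B$ form a nonempty open set. By separation, this set is not the whole pencil. A boundary point of it is a supporting plane, and all planes near that one belong to $\mathcal N$. This proves statement 1.

For statement 2, direct the $w$-axis from $q$ to a point of $E\cap\operatorname{int}B$, and let $f$ describe the lower boundary of $B$. Choose the planes $\{x=0\}$ and $\{y=0\}$ close to $E$ and different from it. On a small rectangle $I\times J$, all planes with constant $x$ or constant $y$ are admissible. Their sections are semialgebraic by (3). □

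Such a function $f$ is called a *chart* at $q$. The next two propositions identify the algebraic pieces and show that the curved ones cannot be joined to anything else.

**Proposition 5.** *If an irreducible surface $Y$ of degree at least two contains a nonempty open subset $X$ of $\partial B$, then $Y$ is an oval quadric.*

*Proof.* After shrinking $X$, it consists of smooth points of $Y$, and $X=\partial B\cap O=Y(\mathbb R)\cap O$ for an open set $O\subseteq\mathbb R^3$. Since $Y$ is not a plane, it may also be assumed that the second fundamental form has constant rank one or two on $X$. By Bertini's theorem, a generic real plane cuts $Y$ in an irreducible curve of the same degree.

*Rank one:* Then $X$ is developable and contains a segment, so $Y$ contains a real line $\ell$ through some $q\in X$. All but finitely many points of $\ell$ are smooth on $Y$. Choose such a point $q'\notin B$. The line lies in the supporting plane at $q$, so by Proposition 4 it lies in an admissible plane. By openness, this plane can be chosen transversal to $Y$ at both $q$ and $q'$.

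A generic nearby plane is admissible. It cuts $Y$ in an irreducible curve that contains an arc of $X$ and has a real smooth point outside $B$. This contradicts Proposition 2-(1).

*Rank two:* The supporting plane at $q\in X$ meets $B$ only in $q$. Hence there is a generic admissible plane $E$ near it with $B\cap E\subseteq O$. The irreducible curve $\Gamma=Y\cap E$ contains the boundary of $B\cap E$. By Proposition 2-(1), its real smooth points lie in $B\cap E$. They therefore lie in $Y(\mathbb R)\cap O\subseteq\partial B$. By Proposition 2-(2), $\Gamma$ is a conic. Thus $Y$ is a quadric, and it is oval because it has a point of positive curvature. □

**Proposition 6.** *If a chart $f$ is semialgebraic on an open rectangle $R$, then its graph over $R$ lies either in finitely many nonvertical planes or in one oval quadric.*

*Proof.* Stratify $R$ into finitely many cells on which $f$ is analytic. Over each open cell, the graph lies in an irreducible surface. By Proposition 5, this is a plane or an oval quadric.

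Suppose an oval quadric $Y$ occurs together with some other surface. Finitely many points do not disconnect $R$. Hence there is an analytic arc $\gamma\subseteq\partial B$ with $\partial B$ following $Y$ on one side and a surface $Y'\neq Y$ on the other.

Let $q\in\gamma$. By Proposition 4 and openness, some admissible plane through $q$ is transversal to $\gamma$. Every nearby parallel plane is admissible and cuts $Y$ in a smooth conic containing an arc of $\partial B$. By Proposition 2-(1), the real points of these conics lie in $B$. Thus $Y(\mathbb R)$ lies in $B$ near $q$, and the only supporting plane of $B$ at $q$ is the tangent plane of $Y$.

If $Y'$ were a plane, it would support $B$ and so be tangent to $Y$ all along $\gamma$, which is impossible. Hence $Y'$ is an oval quadric. By the same argument, it lies in $B$ near $q$ and is tangent to $Y$ along $\gamma$.

Write $Y$ and $Y'$ locally as graphs of analytic functions $g,g'\ge f$. Since $f=g$ on one side of the arc and $f=g'$ on the other, $g-g'$ changes sign across it. The gradient of $g-g'$ vanishes along the arc, so the order of vanishing is odd and at least three. The two quadrics therefore intersect with multiplicity at least three along the irreducible curve containing $\gamma$. By Bézout's theorem, this curve has degree at most $4/3$. It is thus a real line on $Y$, a contradiction. □

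**Proposition 7.** *Under assumption (3), $B$ is a polytope or an ellipsoid.*

*Proof.* *Curved case:* Suppose an oval quadric $Y$ contains a nonempty open subset of $\partial B$. Let $X$ be the interior of $Y\cap\partial B$ in $\partial B$. Take $q$ in the closure of $X$ and a chart $f:I\times J\to\mathbb R$ at $q$. The graph lies in $Y$ over some open rectangle $I_1\times J_1$.

By Propositions 3 and 6, the graph lies in $Y$ over $I'\times J$ for intervals $I'$ whose union is dense in $I_1$. By continuity, it does so over $I_1\times J$. The same argument with the variables interchanged extends this to $I\times J$. Hence $q\in X$, so $X$ is both open and closed in $\partial B$. Therefore $\partial B\subseteq Y$, and $B$ is an ellipsoid.

*Flat case:* Suppose no such quadric exists. Then every admissible section $B\cap E$ is a polygon. Otherwise its semialgebraic boundary would contain an arc meeting each line in finitely many points. Take a chart at an inner point of this arc, with $E=\{y=cx\}$. By Propositions 3 and 6, a subarc lies in finitely many nonvertical planes. Since $E$ is vertical, the subarc lies in finitely many lines, a contradiction.

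Now let $E$ be any plane meeting $\operatorname{int}B$. Let $v$ be a one-sided tangent direction to the boundary of $B\cap E$ at a point $q$. The line $q+\mathbb Rv$ misses $\operatorname{int}B$, so it lies in an admissible plane $E'$. As $E'$ meets $\operatorname{int}B$, the tangent cone of $B\cap E'$ at $q$ is the intersection of $E'-q$ with the tangent cone of $B$ [15, Theorem 6.5]. It therefore contains $v$. Since $B\cap E'$ is a polygon, $q+tv\in B$ for small $t>0$.

The boundary of $B\cap E$ thus consists of two segments near each of its points. By compactness it is a polygon, and Klee's theorem shows that $B$ is a polytope. □

## 5. All cones with representable intersections

Higher dimensions are reached by applying the following observation twice, first to the dual cone and then to the cone itself.

**Proposition 8.** *Let $\mathcal C\subseteq\mathbb R^n$ be proper, $e\in\operatorname{int}\mathcal C$ and $4\le j\le n$. If $\mathcal C\cap M$ is polyhedral or second-order for every $j$-dimensional subspace $M\ni e$, then $\mathcal C$ is polyhedral or second-order.*

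*Proof.* Any two such subspaces are linked by a chain in which consecutive members share a $(j-1)$-dimensional subspace containing $e$. No proper cone of dimension at least three is of both types, so the type is constant along the chain. All three-dimensional intersections through $e$ are hence of one type. Apply the theorem of Klee or of Busemann to a compact base of $\mathcal C$. □

**Theorem 1.** *Let $\mathcal C\subseteq\mathbb R^n$ be a proper cone with $n\ge4$, and fix $3\le k\le n-1$. The following are equivalent.*

1. *$\mathcal C$ is a polyhedral cone or a second-order cone.*
2. *For every subspace $L$, the cone $\mathcal C\cap L$ is a linear image of a symmetric cone.*
3. *There is an open set $\mathcal N$ of $k$-dimensional subspaces, containing all those that touch $\mathcal C$, such that $\mathcal C\cap L$ is cohyperbolic whenever $L\in\mathcal N$ meets $\operatorname{int}\mathcal C$.*

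*Proof.* Subspace intersections of a polyhedral cone are linear images of orthants. Those of a second-order cone are second-order cones, rays or $\{0\}$; see [6, Theorem 1]. Thus statement 1 implies statement 2, which implies statement 3 by Proposition 1. Now assume statement 3.

*Dimension four:* Here $k=3$, and a compact base of $\mathcal C$ satisfies (3). Proposition 7 gives statement 1.

*Hyperplanes:* Let $k=n-1$ and $\mathcal D=\mathcal C^*$. For $z\ne0$, the hyperplane $z^\perp$ meets $\operatorname{int}\mathcal C$ exactly when $z\notin\pm\mathcal D$. It touches $\mathcal C$ exactly when $z\in\pm\partial\mathcal D$. In the first case, the dual of $\mathcal C\cap z^\perp$ is $\pi_z\mathcal D$, where $\pi_z$ is the orthogonal projection onto $z^\perp$.

Let $M$ be a four-dimensional subspace meeting $\operatorname{int}\mathcal D$. If $z\in M\setminus\pm\mathcal D$ and $z^\perp\in\mathcal N$, then

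$$\pi_z(\mathcal D\cap M)=\pi_z\mathcal D\cap\pi_zM .$$

This is a hyperbolicity cone, because $\pi_z\mathcal D$ is one and $\pi_zM$ meets its interior. Moreover, $\{z\in M\setminus\{0\}:z^\perp\in\mathcal N\}$ is open and contains the nonzero relative boundary points of $\pm(\mathcal D\cap M)$. Hence the dual of $\mathcal D\cap M$ in $M$ satisfies statement 3 in dimension four.

It follows that $\mathcal D\cap M$ is polyhedral or second-order. By Proposition 8 the same holds for $\mathcal D$, and so for $\mathcal C$.

*General $k$:* Let $M$ have dimension $k+1$ and meet $\operatorname{int}\mathcal C$. A hyperplane of $M$ that touches $\mathcal C\cap M$ also touches $\mathcal C$. The previous case therefore applies to $\mathcal C\cap M$, and Proposition 8 completes the proof. □

The restrictions $n\ge4$ and $k\ge3$ are necessary, since closed convex cones of dimension two are polyhedral. By the theorem, (1) fails for some $z$ on every semidefinite cone of order at least three. It also fails for some $z$ on every nonpolyhedral product of two or more second-order cones. If the dimension bound of [6] is restored, the orthants drop out as well.

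**Corollary 1.** *Let $\mathcal C\subseteq\mathbb R^n$ be symmetric with $n\ge5$. Then (1) holds for every $z$, with a symmetric $\hat{\mathcal K}$ of dimension at most $n$, if and only if $\mathcal C$ is a second-order cone.*

*Proof.* Sufficiency is [6, Theorem 1]. For necessity, Proposition 1 and Theorem 1 leave only $\mathbb R^n_+$ to exclude. For $z=(1,1,-1,\dots,-1)$, the cone $\mathbb R^n_+\cap z^\perp$ has $2(n-2)>n$ extreme rays. Its dual has that many facets, so no nonzero form of degree at most $n$ vanishes on its boundary. This contradicts Proposition 1. □

In dual form, the theorem determines when variables can always be eliminated from a linear matrix inequality.

**Corollary 2.** *Let $\mathcal D\subseteq\mathbb R^n$ be proper and $3\le k\le n-1$. Suppose the image of $\mathcal D$ is spectrahedral under every linear map onto $\mathbb R^k$ whose kernel meets $\mathcal D$ only in the origin. Then $\mathcal D$ is polyhedral or second-order.*

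*Proof.* The images are hyperbolicity cones by Proposition 1. Apply Theorem 1 to $\mathcal D^*$. □

## 6. Deep intersections

The proof of Proposition 5 uses a section so thin that it contains only one sheet of the boundary surface. This section constructs a surface with three nested sheets, for which every sufficiently deep section is representable.

For $\zeta=(\sigma,\tau)$, define two pairs of binary cubics and a sextic by

$$U=\begin{pmatrix}\sigma^2\tau\\ \tau^3-6\sigma^2\tau+2\sigma^3\end{pmatrix},\qquad W=\frac12\begin{pmatrix}3\sigma\tau^2+6\sigma^3\\ \sigma^3\end{pmatrix},\qquad F=\sigma^6+2\sigma^3\tau^3 .$$

Direct differentiation gives

$$dF=2\,W^TdU.\tag{4}$$

This identity reflects the classical fact that a twisted cubic is a contact curve in projective three-space. The two entries of $U$ have no common zero in $\mathbb C^2\setminus\{0\}$. By homogeneity, there is a constant $\mu$ with

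$$\|W(\zeta)\|\le\mu\|U(\zeta)\|\quad\text{for all }\zeta\in\mathbb C^2.\tag{5}$$

Let $\Sigma=\{u\in\mathbb R^2:|u_2|\le2u_1\}$.

**Proposition 9.** *The map $U$ has three real analytic right inverses $\zeta_1,\zeta_2,\zeta_3$ on a neighborhood of $\Sigma\setminus\{0\}$. The functions $f_i=F\circ\zeta_i$ are positively homogeneous of degree two and satisfy*

$$\nabla f_i=2\,W\circ\zeta_i,\qquad f_1<f_2<f_3 .$$

*None of them agrees with a quadratic form on a nonempty open set.*

*Proof.* Put $\xi=\tau/\sigma$ and $h=6+u_2/u_1$, so that $h\in[4,8]$ on $\Sigma\setminus\{0\}$. The equation $U(\zeta)=u$ becomes

$$\xi^2+2/\xi=h,\qquad \sigma^3=u_1/\xi .$$

For $h>3$ there are three simple real roots, $\xi_1<0$, $\xi_2>1$ and $0<\xi_3<1$. They define the maps $\zeta_i$, and the gradient formula follows from (4).

One has $f_i=u_1^2g_i$ with $g_i=2\xi_i+\xi_i^{-2}$, and $dg_i/dh=1/\xi_i$. As $h\downarrow3$, the values $g_1,g_2,g_3$ tend to $-15/4,\,3,\,3$. Since $1/\xi_1<1/\xi_2<1/\xi_3$, the ordering follows.

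If some $f_i$ agreed with a quadratic form $q$ on an open set, then $F=q(U)$ would hold on an open set and hence identically. This would give $f_1=f_2=f_3$. □

The degree of the dual curves is controlled by the usual determinant trick.

**Proposition 10.** *Let $V=(V_1,V_2)$ be real binary cubics with no common zero in $\mathbb C^2\setminus\{0\}$, and let $\Phi$ be a real binary sextic. There is a nonzero real form $N(v,y)$ of degree six on $\mathbb R^2\times\mathbb R$ such that $N(V(\zeta),y)=0$ whenever $y^2=\Phi(\zeta)$.*

*Proof.* Since the resultant of $V_1,V_2$ is nonzero, every binary form of degree at least five lies in the ideal they generate. Let $b_0=1$, and let $b_1,b_2$ complete $V_1,V_2$ to a basis of the cubics. Put $(d_0,d_1,d_2)=(0,1,1)$.

By induction on $j$, every binary form of degree $3j$ equals $\sum_lc_l(V)b_l$, with $c_l$ homogeneous of degree $j-d_l$. In particular,

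$$\Phi b_i=\sum_lm_{il}(V)\,b_l,\qquad \deg m_{il}=2+d_i-d_l .$$

Then $N(v,y)=\det\big(y^2\mathrm I-(m_{il}(v))\big)$ is a form of degree six, monic in $y$. It vanishes as required, because $(1,b_1(\zeta),b_2(\zeta))$ is an eigenvector of $(m_{il}(V(\zeta)))$ with eigenvalue $\Phi(\zeta)$. □

For $\rho>0$, write $\mathcal Q^n_\rho=\{x:\|x_{2:n}\|\le\rho x_1\}$.

**Theorem 2.** *Let $n\ge4$ and $0<\rho<1$. There is a proper cone $\mathcal C$ with $\mathcal Q^n_\rho\subseteq\mathcal C\subseteq\mathcal Q^n_{1/\rho}$ and the following properties.*

1. *Its base has a real analytic, positively curved boundary and is not an ellipsoid.*
2. *If a $k$-dimensional subspace $L$ contains a nonzero point of $\mathcal Q^n_\rho$, then $(\mathcal C\cap L)^*$ is defined by a strictly feasible linear matrix inequality of size at most $6k$. Hence $\mathcal C\cap L$ is a linear image of the semidefinite cone of order $6k$.*

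*Proof.* *The cones:* Write points as $(u,x)\in\mathbb R^2\times\mathbb R^{n-2}$. Put $T_0=\operatorname{diag}(1,-1)$ and $\delta=(1-\rho^2)/2$. With $f_i(0)=0$, define

$$\mathcal C_i=\{(u,x):u\in\Sigma,\ \|x\|^2\le u^TT_0u+\varepsilon f_i(u)\},\qquad i=1,2,3.$$

The base $u_1=1$ is given by $|u_2|\le2$ and $u_2^2-\varepsilon f_i(1,u_2)+\|x\|^2\le1$. For small $\varepsilon>0$, the left side is strongly convex, and the base is close to the unit ball and avoids $|u_2|=2$.

Fix such an $\varepsilon<\delta/\mu$, small enough that

$$\mathcal Q^n_\rho\subseteq\mathcal C_1\subseteq\mathcal C_2\subseteq\mathcal C_3\subseteq\mathcal Q^n_{1/\rho},$$

with each cone, apart from the origin, inside the interior of the next. The two middle inclusions use $f_1<f_2<f_3$. Let $\mathcal C=\mathcal C_3$.

Suppose $\mathcal C$ were a second-order cone. Its quadratic form would be invariant under orthogonal maps of $x$, and hence proportional to $q(u)-\|x\|^2$ for a quadratic form $q$. Then $f_3$ would be quadratic on an open set, contrary to Proposition 9. This proves statement 1.

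*Reduction to three dimensions:* Let $(u^0,x^0)\in L\cap\mathcal Q^n_\rho$ with $u^0_1=1$, and let $L_0=\{x:(0,x)\in L\}$. If $k\le2$, then $\mathcal C\cap L$ is simplicial. If $L$ projects onto a line in the $u$-plane, then $\mathcal C\cap L$ is a second-order cone, by homogeneity of $f_3$. In both cases a matrix inequality of size $k$ suffices.

Otherwise $m=\dim L_0=k-2\ge1$, and

$$L=\{(u,Gu+x'):u\in\mathbb R^2,\ x'\in L_0\}$$

for a matrix $G$ with range orthogonal to $L_0$. Put $T=T_0-G^TG$ and

$$\mathcal P_i=\{(u,r)\in\Sigma\times\mathbb R:r^2\le u^TTu+\varepsilon f_i(u)\}.$$

These are the intersections of the cones $\mathcal C_i$ with one three-dimensional subspace. That subspace contains $(u^0,Gu^0)$, which lies in $\mathcal Q^n_\rho$ because $\|Gu^0\|\le\|x^0\|$. The $\mathcal P_i$ are therefore proper and strictly nested. So are their duals, with $\mathcal P_3^*$ innermost.

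In the coordinates $(u,x')$, the cone $\mathcal C\cap L$ is given by $(u,\|x'\|)\in\mathcal P_3$. Since $\mathcal P_3$ is symmetric in $r$,

$$(\mathcal C\cap L)^*\cong\{(v,y)\in\mathbb R^2\times\mathbb R^m:(v,\|y\|)\in\mathcal P_3^*\}.\tag{6}$$

*Hyperbolicity:* One has $(u^0)^TTu^0\ge1-\rho^2\ge\delta\|u^0\|^2$ and $T_{22}\le-1$. Thus one eigenvalue of $T$ is at least $\delta$ and the other is at most $-1$. Define

$$V=TU+\varepsilon W,\qquad\Phi=U^TTU+\varepsilon F .$$

By (5), $\|V\|\ge(\delta-\varepsilon\mu)\|U\|$ on $\mathbb C^2$. Proposition 10 therefore applies and gives a sextic form $N$.

At a nonzero boundary point $(u,r)$ of $\mathcal P_i$, one has $r^2=\Phi(\zeta_i(u))$. By Proposition 9, the gradient of the defining function there is $2(V(\zeta_i(u)),-r)$, which is nonzero. Every nonzero boundary point of $\mathcal P_i^*$ is an inward normal at some such point, and hence a multiple of this gradient. So $N$ vanishes on the boundaries of all three dual cones.

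Choose $e\in\operatorname{int}\mathcal P_3^*$ with $N(e)\neq0$. Each two-dimensional subspace through $e$ meets the three boundaries in six distinct rays. These rays span distinct lines, since they lie in the pointed cone $\mathcal P_1^*$. They thus account for all zeros of $N$ on the subspace. Hence $N$ is hyperbolic with respect to $e$, and its hyperbolicity cone is $\mathcal P_3^*$.

*The matrix inequality:* By the Helton–Vinnikov theorem,

$$\mathcal P_3^*=\{(v,s):M(v)+sM'\succeq0\}$$

for symmetric $6\times6$ matrices, with $M$ linear in $v$. For $y\in\mathbb R^m$, consider

$$\mathcal M(v,y)=\begin{pmatrix}M(v)&y^T\otimes M'\\ y\otimes M'&\mathrm I_m\otimes M(v)\end{pmatrix}.$$

Rotating $y$ onto the first coordinate axis shows that $\mathcal M(v,y)$ is orthogonally similar to the direct sum of $M(v)+\|y\|M'$, $M(v)-\|y\|M'$ and $m-1$ copies of $M(v)$. Since $\mathcal P_3^*$ is convex and symmetric in $s$, the inequality $\mathcal M\succeq0$ defines the cone (6). It has size $6(k-1)$, and it is strict at $(v,0)$ whenever $(v,0)\in\operatorname{int}\mathcal P_3^*$.

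By strict feasibility, the image of the semidefinite cone under the adjoint of $\mathcal M$ is closed and equals the dual of (6) [15, §16]. This dual is isomorphic to $\mathcal C\cap L$. Finally, a semidefinite cone is a linear image of any semidefinite cone of larger order. □

Corollary 2 concerns perspective projections of a convex body. Its analogue for parallel projections is false.

**Corollary 3.** *For every $d\ge3$ there are non-ellipsoidal convex bodies in $\mathbb R^d$, arbitrarily close to the unit ball and with real analytic, positively curved boundaries, all of whose linear images are spectrahedra. An image of dimension $j$ has a matrix inequality of size at most $6(j+1)$.*

*Proof.* Take $\mathcal C$ from Theorem 2 with $n=d+1$ and $\rho$ near one, and let $B=\{y:(1,y)\in\mathcal C^*\}$. Polarity preserves analytic, positively curved boundaries and the class of ellipsoids. Every linear image of $B$ is isomorphic to its orthogonal projection onto some subspace $L'$. That projection is a base of $(\mathcal C\cap L)^*$ for $L=\mathbb R\times L'$, and $L$ contains $(1,0)\in\mathcal Q^n_\rho$. □

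## 7. Final comments

For proper cones of dimension at least four, Theorem 1 shows that the second-order case of [6] is the only nonpolyhedral case in which every subspace reduction can be absorbed into a symmetric cone by substitution. Larger symmetric cones do not help, and the obstruction appears arbitrarily close to ordinary facial reduction. The theorem concerns representations of the form (1) and does not restrict formulations that retain additional equations.

Theorem 2 shows that the situation changes when all subspaces considered share an interior point. A classification of the cones that remain representable under this weaker requirement is not obtained here. Dually, it remains open to describe all convex bodies whose linear images are all spectrahedra.
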